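# A Short Convergence Proof for Monte Carlo $TD(\lambda)$ Policy Evaluation in Discrete-Time Markovian Jump Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Costa and Aya introduced a Monte Carlo $TD(\lambda)$ iteration that evaluates a fixed mean square stabilizing feedback for a Markovian jump linear system. It uses fresh sample paths at each iteration, and possibly random step sizes with divergent sum and summable squares. They proved that it converges with probability 1 if $\lambda^2r_\sigma(\mathcal H)<1$, where $\mathcal H$ is the closed loop fourth moment operator. We give a short self-contained proof of this theorem. One explicit positive supermartingale yields boundedness and convergence together, with no stopping time and no result from stochastic approximation theory. A scalar example shows that the bound 1 cannot be replaced by any larger constant.

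*Key words:* temporal differences, jump systems, policy evaluation, supermartingales, almost sure convergence.

## 1 Introduction

Let $\{\theta(k)\}$ be a Markov chain on $\{1,\ldots,N\}$ with transition probabilities $p_{ij}$. It drives the jump linear system

$$x(k+1)=A_{\theta(k)}x(k)+B_{\theta(k)}u(k), \tag{1}$$

whose performance is measured by

$$E\sum_{k=0}^\infty\Big(\|C_{\theta(k)}x(k)\|^2+\|D_{\theta(k)}u(k)\|^2\Big). \tag{2}$$

The coupled Riccati equations associated with (1) and (2) can be solved by policy iteration (see [5]). Given a mean square stabilizing feedback $u(k)=F_{\theta(k)}x(k)$, one computes matrices $S=(S_1,\ldots,S_N)$ describing its expected cost, and then replaces $F_i$ by

$$-(B_i'S_iB_i+D_i'D_i)^{-1}B_i'S_iA_i. \tag{3}$$

For unknown $p_{ij}$, Costa and Aya [3] proposed to estimate $S$ from sample paths by a $TD(\lambda)$ iteration. An online variant and other learning methods for jump systems appear in [1], [8]. The main theorem of [3] says that, with fresh sample paths and the usual step size conditions, the estimates converge almost surely to $S$ whenever $\lambda^2r_\sigma(\mathcal H)<1$. Our aim is to prove that theorem more simply.

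The proof in [3] follows Bertsekas and Tsitsiklis [2]. It locates the spectrum of the averaged iteration, changes coordinates, and estimates a centered noise term. It then applies a noise averaging lemma twice, first in a rescaling argument for boundedness and then in an induction over shrinking balls.

The shortest alternative known to us is the Lyapunov method for stochastic approximation, which goes back to Gladyshev [6] (see [15] and [11, Section 2.4] for recent accounts). There one checks that the averaged iteration has a Hurwitz matrix, solves a Lyapunov equation, and invokes the Robbins–Siegmund theorem [12]. The main probabilistic work then lies in that theorem. Its standard proof normalizes the process, subtracts a compensator, stops the result at a sequence of levels, and afterwards undoes these operations (see the proof of Theorem 3.2 in [10]).

We keep the quadratic Lyapunov function and dispense with the rest. The norm is written down from the second moment operator, so the spectrum of the averaged iteration is never needed. If $v$ is the squared error in this norm, every term of the one step estimate for $1+v$ fits into a single multiplicative factor. Dividing by these factors gives a supermartingale that is already positive, and the theorem can be read off from its convergence.

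The individual devices have precedents. The norm is Rota's [13], and a similarity of the same kind is used in [3]. The moment recursion in Lemma 1 b) is a matrix form of one in [3], proved again here. Bounding the $TD(\lambda)$ operator as an average of contractions is standard [14]. Multiplicative compensation of positive processes is classical [7], and drifts divided by $1+v$ occur in the convergence criteria of [9]. Our contribution is to combine them into a direct proof.

Section 2 fixes the notation and states two lemmas. Section 3 describes the algorithm and states Theorem 1, and Section 4 contains the proofs. Section 5 tests the hypotheses on an example, and Section 6 concludes.

## 2 Notation and Preliminary Results

As in the theorem of [3], all matrices are real. A prime denotes transposition, $\otimes$ is the Kronecker product, and $\|U\|^2=tr\{U'U\}$. The space $\mathbb H^n$ of $N$-tuples of $n\times n$ matrices carries the inner product $\langle U;V\rangle=\sum_i tr\{U_i'V_i\}$. The spectral radius of a linear operator $\mathcal T$ satisfies $r_\sigma(\mathcal T)=\lim_k\|\mathcal T^k\|^{1/k}$.

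Fix a feedback $F=(F_1,\ldots,F_N)$ and put

$$\Gamma_i=A_i+B_iF_i,\qquad R_i=C_i'C_i+F_i'D_i'D_iF_i,\qquad Q_i=\sum_{j=1}^Np_{ij}R_j .$$

The second and fourth moment operators, on $\mathbb H^n$ and $\mathbb H^{n^2}$ respectively, are

$$\mathcal G_i(V)=\sum_{j=1}^Np_{ij}\Gamma_j'V_j\Gamma_j,\qquad \mathcal H_j(Z)=\sum_{i=1}^Np_{ij}(\Gamma_i\otimes\Gamma_i)Z_i(\Gamma_i\otimes\Gamma_i)'. \tag{4}$$

Write $E_i$ for expectation when $\theta(0)=i$. Along a path $\theta=(\theta(0),\theta(1),\ldots)$ define

$$\Upsilon(0)=I,\qquad \Upsilon(k)=\Gamma_{\theta(k)}\Upsilon(k-1),\qquad \xi(\theta)=\sum_{k=0}^\infty\lambda^k\|\Upsilon(k)\|^2,$$

where $\lambda\in[0,1]$ and $0^0=1$. The next lemma is proved in Section 4.

**Lemma 1** *For each $i=1,\ldots,N$:*

*a) $E_i\big(\Upsilon(k)'V_{\theta(k)}\Upsilon(k)\big)=\mathcal G_i^k(V)$ for all $V\in\mathbb H^n$ and $k\ge0$.*

*b) If $\lambda^2r_\sigma(\mathcal H)<1$, then $E_i(\xi^2)<\infty$.*

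**Remark 1** *As in [3], we work under the condition $r_\sigma(\mathcal G)<1$, which is equivalent to mean square stability of the closed loop [4]. The implication relevant here also follows from a). The columns of $\Upsilon(k)$ are closed loop states, so stability gives $E_i\|\Upsilon(k)\|^2\to0$ and hence $\mathcal G^k\to0$.*

The only probabilistic convergence result that we quote for Theorem 1 is Doob's.

**Lemma 2** *A nonnegative supermartingale converges with probability 1 to a finite limit.*

**Proof.** See [16, Chapter 11]. ■

## 3 $TD(\lambda)$ Algorithm

Suppose that $r_\sigma(\mathcal G)<1$. The matrices $S$ required in (3) form the unique solution of

$$S=\mathcal G(S)+Q. \tag{5}$$

For a path $\theta$ and an estimate $Y\in\mathbb H^n$, the weighted sum of temporal differences is

$$\mathcal D(\theta,Y)=\sum_{k=0}^\infty\lambda^k\,\Upsilon(k)'\Big[R_{\theta(k+1)}+\Gamma_{\theta(k+1)}'Y_{\theta(k+1)}\Gamma_{\theta(k+1)}-Y_{\theta(k)}\Big]\Upsilon(k). \tag{6}$$

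At iteration $t=0,1,\ldots$ the algorithm draws a path $\Theta_i(t)$ from each mode $i$ and sets

$$Y_i(t+1)=Y_i(t)+\gamma(t)\,\mathcal D\big(\Theta_i(t),Y(t)\big),\qquad i=1,\ldots,N. \tag{7}$$

This is equation (18) of [3]. Let $\{\Sigma_t\}$ be a filtration recording the history of the algorithm. We assume the following.

i) $Y(0)$ is $\Sigma_0$-measurable, $\gamma(t)\geq0$ is $\Sigma_t$-measurable, and with probability 1

$$\sum_{t=0}^\infty\gamma(t)=\infty,\qquad\sum_{t=0}^\infty\gamma(t)^2<\infty. \tag{8}$$

ii) Each $\Theta_i(t)$ is $\Sigma_{t+1}$-measurable, is independent of $\Sigma_t$, and has the law of the chain started at $i$.

**Theorem 1** *Assume i), ii) and $r_\sigma(\mathcal G)<1$. If $\lambda\in[0,1]$ and $\lambda^2r_\sigma(\mathcal H)<1$, then with probability 1 the series in (7) converge absolutely and $Y(t)\to S$.*

**Remark 2** *For $\lambda<1$ this is Theorem 1 of [3]. The independence in ii) is implicit there, where it is used to compute the conditional mean of the noise, and it cannot simply be dropped (see Section 5). The $N$ paths of one iteration may depend on each other. The matrices $Y_i(0)$ need not be symmetric, and no bound or moment condition is placed on $Y(0)$ or $\gamma(t)$.*

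## 4 Proofs

**Proof of Lemma 1.** a) Conditioning on $\theta(0),\ldots,\theta(k)$ gives

$$E_i\big(\Upsilon(k+1)'V_{\theta(k+1)}\Upsilon(k+1)\big)=E_i\big(\Upsilon(k)'\mathcal G_{\theta(k)}(V)\Upsilon(k)\big),$$

and the claim follows by induction on $k$.

b) Put $U(k)=\Upsilon(k)\otimes\Upsilon(k)$ and $Z_j(k)=E_i\big(U(k)U(k)'1_{\{\theta(k+1)=j\}}\big)$. Since $U(k+1)=(\Gamma_{\theta(k+1)}\otimes\Gamma_{\theta(k+1)})U(k)$, conditioning on $\theta(0),\ldots,\theta(k+1)$ gives $Z(k+1)=\mathcal H(Z(k))$. Also $\|U(k)\|^2=\|\Upsilon(k)\|^4$. Hence, for a constant $c_0$,

$$E_i\|\Upsilon(k)\|^4=\sum_j tr\{Z_j(k)\}\le c_0\|\mathcal H^k\|.$$

By Minkowski's inequality, $(E_i\xi^2)^{1/2}\le\sum_k\big(c_0\lambda^{2k}\|\mathcal H^k\|\big)^{1/2}$, which is finite by the root test. ■

**Proof of Theorem 1.** Fix $\rho$ with $r_\sigma(\mathcal G)<\rho<1$, and give $\mathbb H^n$ the inner product and norm

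$$(U;V)=\sum_{k=0}^\infty\rho^{-2k}\langle\mathcal G^k(U);\mathcal G^k(V)\rangle,\qquad |V|^2=(V;V).$$

The series converges by the root test, and shifting its index shows that $|\mathcal G(V)|\le\rho|V|$. As the dimension is finite, $|\cdot|$ is equivalent to $\|\cdot\|$. Set $v(t)=|Y(t)-S|^2$.

*One iteration.* Fix $t$ and abbreviate $X=Y(t)-S$, $v=v(t)$, $\gamma=\gamma(t)$ and $\Delta_i=\mathcal D(\Theta_i(t),Y(t))$. Let $\mathbb E_t$ denote expectation under the conditional law given $\Sigma_t$. Under this law $X$ and $\gamma$ are constants, and $\Theta_i(t)$ is the chain started at $i$.

The bracket in (6) is one of $N^2$ fixed affine functions of $X$. So, for a constant $c_1$, the norms of the terms of $\Delta_i$ sum to at most $c_1(1+v)^{1/2}\xi(\Theta_i(t))$. By Lemma 1 b), the series converges absolutely with probability 1 and may be averaged term by term. The same bound gives a deterministic constant $K$, independent of $t$, with

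$$\mathbb E_t|\Delta|^2\le K(1+v). \tag{9}$$

Given the path up to time $k$, the mean of the bracket is component $\theta(k)$ of $Q+\mathcal G(Y(t))-Y(t)$. By (5) this tuple equals $\mathcal G(X)-X$. Lemma 1 a) therefore yields

$$\mathbb E_t\Delta=\sum_{k=0}^\infty\lambda^k\mathcal G^k\big(\mathcal G(X)-X\big)=-X+(1-\lambda)\sum_{k=0}^\infty\lambda^k\mathcal G^{k+1}(X).$$

The last term has norm at most $\frac{\rho(1-\lambda)}{1-\lambda\rho}|X|\le\rho|X|$, so $2(X;\mathbb E_t\Delta)\le-cv$ with $c=2(1-\rho)>0$. Expand $v(t+1)=|X+\gamma\Delta|^2$, and use (9) and $1+z\le e^z$:

$$\mathbb E_t\big(1+v(t+1)\big)\le 1+v-c\gamma v+K\gamma^2(1+v)\le(1+v)\exp\Big(K\gamma^2-c\gamma\frac{v}{1+v}\Big). \tag{10}$$

*The limit.* Define

$$a(t)=\sum_{s<t}\gamma(s)\frac{v(s)}{1+v(s)},\qquad M(t)=\frac{1+v(t)}{1+v(0)}\exp\Big(c\,a(t)-K\sum_{s<t}\gamma(s)^2\Big).$$

The exponent in $M(t+1)$ is $\Sigma_t$-measurable, so (10) says that $\mathbb E_tM(t+1)\le M(t)$. Since $M(0)=1$, $M$ is a positive supermartingale. By Lemma 2 and $\sum\gamma(t)^2<\infty$, with probability 1

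$$(1+v(t))\,e^{c\,a(t)}\quad\text{has a finite limit.}$$

The first factor is at least 1, so the nondecreasing sequence $a(t)$ is bounded and converges. Hence $v(t)$ converges too. If its limit were positive, $\sum\gamma(t)=\infty$ would force $a(t)\to\infty$. Thus $v(t)\to0$. ■

## 5 A Scalar Example

This section plays no part in the proof of Theorem 1. Take $n=1$, $N=2$, $F=0$ and

$$A_1=g,\quad C_1=1,\quad A_2=C_2=0,\quad p_{11}=p\in(0,1),\quad p_{22}=1.$$

Then $r_\sigma(\mathcal G)=pg^2$ and $r_\sigma(\mathcal H)=pg^4$. We suppose $pg^2<1$, so that $S_1=p/(1-pg^2)$.

Let $\tau(t)$ be the last time at which $\Theta_1(t)$ is in mode 1, so $\mathbb P(\tau(t)\ge k)=p^k$. With $\beta=\lambda g^2$, the recursion (7) becomes

$$Y_1(t+1)=(1-\gamma(t))Y_1(t)+\gamma(t)\big(1+(1-\lambda)g^2Y_1(t)\big)\sum_{k<\tau(t)}\beta^k. \tag{11}$$

Start from $Y(0)=0$. If a single path were reused at every iteration, then with probability $1-p$ we would have $\tau(t)=0$ and $Y_1(t)=0\ne S_1$ for all $t$. This shows the role of the independence in ii).

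Now let the paths be independent, and fix any $\lambda\in(0,1]$ and $\kappa>1$. Choose $g^2>\kappa/\lambda^2$ and $p=\kappa/(\lambda^2g^4)$, so that $r_\sigma(\mathcal G)<1$ and $\lambda^2r_\sigma(\mathcal H)=\kappa$. Since $p\beta<1<p\beta^2$, we have $\beta>1$ and $p=\beta^{-\alpha}$ for some $\alpha\in(1,2)$. The step sizes $\gamma(t)=(t+1)^{-1/\alpha}$ then satisfy (8) and are at most 1.

By (11), $Y_1(t)\ge0$ for all $t$, and $Y_1(t+1)\ge\gamma(t)\beta^{\tau(t)-1}$ whenever $\tau(t)\ge1$. For an integer $L\ge1$, the independent events

$$\big\{\tau(t)\ge1+\log_\beta(L/\gamma(t))\big\}$$

have probabilities at least $p^2L^{-\alpha}/(t+1)$, and on each of them $Y_1(t+1)\ge L$. By the second Borel–Cantelli lemma, $\limsup_tY_1(t)=\infty$ with probability 1.

Hence Theorem 1 fails if the bound 1 on $\lambda^2r_\sigma(\mathcal H)$ is replaced by any larger constant. A similar obstruction for general stochastic approximation with heavy tailed noise is given in [11, Theorem 2.2]. The example does not show that the condition is necessary for every system, and it does not cover the case of equality.

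## 6 Conclusion

We have proved the convergence theorem of [3] from the moments of a matrix product, the one step inequality (10), and the convergence of nonnegative supermartingales. Each spectral hypothesis has one role: $r_\sigma(\mathcal G)<1$ provides the contracting norm, and $\lambda^2r_\sigma(\mathcal H)<1$ makes the increment square integrable. The multiplicative form of (10) removes both the separate boundedness argument of [3] and the stopping argument behind the Robbins–Siegmund theorem, while still allowing random step sizes. As in [3], the theorem concerns the evaluation of one fixed feedback. For the convergence of the outer policy iteration we refer to [5].
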